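# Fitting the multivariate expectile-based distribution: hardness, algorithms, and a threshold of one bit per observation

Claude

*Autonomous unpublished manuscript*

## Summary

The multivariate expectile-based distribution (MED) is a log-concave, asymmetric extension of the Gaussian. The algorithm proposed for maximizing its likelihood is only guaranteed to approach stationary points. We determine what can be guaranteed in polynomial time, for worst-case samples whose dimension is part of the input. For every fixed $\varepsilon>0$, the supremum of the log-likelihood can be approached to within $\log 2+\varepsilon$ per observation, while approaching it to within $\log 2-\varepsilon$ is NP-hard. If the asymmetry level is bounded by a fixed constant in $(0,1)$, any fixed accuracy per observation can be reached, although exact maximization remains NP-hard. Under a standard prior, the joint posterior of all the parameters cannot be sampled in polynomial time unless NP = RP.

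*Some key words:* Approximation scheme; Bayesian inference; Computational lower bound; Maximum likelihood estimation; Multivariate expectiles.

## 1. Introduction

Geometric expectiles (Herrmann et al., 2018) are multivariate risk measures obtained by minimizing an asymmetric convex loss. Arbel et al. (2023) turned this loss into a distribution, the MED, with density

$$
f_d(x;\theta)=\frac{c_d(\rho)}{(2\pi)^{d/2}(\det\Sigma)^{1/2}}\exp\Big\{-\tfrac12|y|\big(|y|+\rho\langle y,\Sigma^{-1/2}\nu\rangle\big)\Big\},\qquad y=\Sigma^{-1/2}(x-\mu).\tag{1}
$$

Here $\theta=(\mu,\Sigma,\nu,\rho)$, $|\Sigma^{-1/2}\nu|=1$, $\rho\in[0,1)$, and $c_d(\rho)=\sqrt{1-\rho^2}\,\{(1+\sqrt{1-\rho^2})/2\}^{(d-2)/2}$. The family is Gaussian at $\rho=0$ and has half-Gaussian limits as $\rho\to1$.

These authors fit the model by block coordinate descent. On a compact parameter set, where in particular $\rho\le1-\gamma$, a variant of their algorithm drives the gradient to zero. Their consistency result, however, concerns the global maximizer. Simulation from a given MED has since been made uniformly efficient (Power, 2026). For fitting, we know of neither a global guarantee nor a lower bound.

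Neighbouring models point in both directions. The likelihood can be maximized in polynomial time over the Gaussians, and also over all log-concave densities (Axelrod et al., 2019). The problem is NP-hard for Gaussian mixtures (Tosh and Dasgupta, 2018). For skewed families, boundary maxima and multiple local maxima are familiar practical obstacles (Azzalini and Capitanio, 1999; Azzalini and Salehi, 2019).

### 1·1. Our contribution

Let $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, have a nonsingular empirical covariance, and let $\hat\phi$ be the Gaussian maximum likelihood density. Define the *gain* and its suprema by

$$
G(\theta)=\frac1n\sum_{i=1}^n\log\frac{f_d(x_i;\theta)}{\hat\phi(x_i)},\qquad G_\gamma=\sup\{G(\theta):\rho\le1-\gamma\},\quad \gamma\in[0,1).
$$

Thus $G_0$ is the unconstrained supremum. No bounds are placed on $\mu$ or $\Sigma$. For every fixed $\varepsilon\in(0,1/3)$ we prove the following.

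| Range of $\rho$ | Gain attainable in polynomial time | Gain that is NP-hard to attain |
|---|---|---|
| $[0,1)$ | $G_0-\log2-\varepsilon$ | $G_0-\log2+\varepsilon$ |
| $[0,1-\gamma]$, for fixed rational $\gamma\in(0,1)$ | $G_\gamma-\varepsilon$ | $G_\gamma-1/d$ |

The threshold for the unconstrained problem is therefore exactly one bit per observation. By comparison, the Gaussian fit can fall short of $G_0$ by $\frac12\log d-O(1)$.

These are worst-case statements, and the hard samples are not drawn from an MED. The exponent of our algorithm grows very quickly as $\varepsilon\to0$, so it serves to locate the threshold and is not a practical method.

Several tools are borrowed. The encoding of constraints by a subspace, tested through the central limit theorem, comes from Guruswami et al. (2016) and Briët et al. (2017). We need a version that also controls vectors supported on few blocks. We prove it by tensorization, in the spirit of parallel repetition (Dinur and Steurer, 2014). The cubic form behind Theorem 2 is due to Nesterov (2003). The algorithm uses sparse covers (Zhang, 2002; Brandão and Harrow, 2015) and rounding ideas of Nemirovski et al. (1999) and Sturm and Zhang (2003).

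Section 2 describes the likelihood, Section 3 gives the lower bounds, and Section 4 the algorithms. Proofs are collected in the Appendix.

### 1·2. Notations

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the canonical basis is $(e_j)$, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. For a function $f$ of the observation $x$, $P_nf$ is its sample mean and $\|f\|=(P_nf^2)^{1/2}$. We set $0/0=0$. The constant $C$ may change from line to line and never depends on the sample, on $n$ or on $d$.

Algorithms receive rational data. They return rational $\mu,\Sigma,\rho$ and a rational positive multiple of $\nu$. Matrix factorizations and bounded convex programs are computed to polynomially many bits (Grötschel et al., 1988). The resulting errors are absorbed in $\varepsilon$ and are not displayed.

## 2. Structure of the likelihood

The MED family is closed under invertible affine maps, which preserve $\rho$ (Arbel et al., 2023, Proposition 1). We may therefore assume that the sample is *whitened*: $P_nx=0$ and $P_nxx^\top=I$. This implies $|x_i|^2\le n$. Write $\rho=2r/(1+r^2)$ with $r\in[0,1)$, let $\kappa=r\sqrt{1-r^2}\le1/2$, and put, for $z\in\mathbb R$ and $R\ge0$,

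$$
g(z,R)=\frac{z+r\sqrt{z^2+(1-r^2)^2R^2}}{1-r^2},\qquad q(z,R)=z+\kappa R .
$$

**Proposition 1 (Normal form).** *The MEDs with level $\rho$ and direction $k=\nu/|\nu|$ are the densities*

$$
(2\pi)^{-d/2}\langle a,k\rangle\det(I+\Delta)\,e^{-\{R^2+g(z,R)^2\}/2},\qquad z=a_0+\langle a,x\rangle,\quad R=|(I-kk^\top+\Delta)x+b|,
$$

*where $\langle a,k\rangle>0$, $b\perp k$, and $\Delta$ is symmetric with $\Delta k=0$ and $I+\Delta\succ0$. If $\Delta$ has eigenvalues $\lambda_j$, then for a whitened sample*

$$
G=\log\langle a,k\rangle+\tfrac12\big(1-\|g\|^2-D\big),\qquad D=|b|^2+\sum_j\{\lambda_j^2+2\lambda_j-2\log(1+\lambda_j)\}.\tag{2}
$$

*For fixed $(r,k)$, the gain is concave in $(a_0,a,b,\Delta)$.*

Apart from the scalar $r$, only the direction $k$ obstructs convex optimization. We shall often use the bounds

$$
|b|^2+\|\Delta\|_F^2\le D,\qquad \big\|R-|x|\big\|\le\sqrt{1+D}.\tag{3}
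$$

The function $g$ vanishes on the cone $z=-\kappa R$. Samples lying on such a cone can have a large gain.

**Proposition 2 (Size of the gain).** *For an absolute constant $C$, every sample has $0\le G_0\le\frac12\log d+C$. In every dimension, some sample has $G_0\ge\frac12\log d-C$.*

Nevertheless, the penalty terms in (2) are bounded at a good fit.

**Proposition 3 (Near-maximizers).** *Let the sample be whitened, $\gamma\in[0,1)$, $\rho\le1-\gamma$ and $G(\theta)\ge G_\gamma-1/4$. Then $\|g\|^2+D\le5$ and $1+|a|\le C\langle a,k\rangle$, with $C$ absolute.*

It follows that staying away from $\rho=1$ costs little more than one bit, whatever the dimension.

**Proposition 4 (Price of the constraint).** *For every sample and $\gamma\in(0,1/3]$, $G_0\le G_\gamma+\log2+C\gamma^{1/4}$, with $C$ absolute.*

## 3. Lower bounds

### 3·1. Maximum likelihood estimation

Even when an MED improves on the Gaussian by almost one bit per observation, it is hard to find any fixed improvement.

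**Theorem 1 (One bit is hard).** *For every fixed $\varepsilon\in(0,1/3)$, it is NP-hard to distinguish samples with $G_0\ge\log2-\varepsilon$ from samples with $G_0\le\varepsilon$. Consequently, it is NP-hard to find $\theta$ with $G(\theta)\ge G_0-\log2+\varepsilon$.*

The good fit in this reduction has $1-\rho$ of order $n^{-2}$. A weaker form of hardness survives under any fixed positive bound on the asymmetry.

**Theorem 2 (Bounded asymmetry).** *For every fixed rational $\gamma\in(0,1)$, it is NP-hard to find $\theta$ with $\rho\le1-\gamma$ and $G(\theta)\ge G_\gamma-1/d$.*

Repeating all observations equally often leaves $G$ unchanged. Both theorems therefore persist when $n$ must exceed a given power of $d$.

### 3·2. Bayesian inference

Consider the prior of Arbel et al. (2023, Section 5·2) with zero mean, identity scale matrices and $d$ degrees of freedom. Thus $\mu\mid K\sim\mathcal N(0,K)$ with $K$ inverse-Wishart, $\Sigma^{-1}$ is Wishart, and $\rho$ and $\Sigma^{-1/2}\nu$ are uniform, the four components being independent. Replicating the data, as in Tosh and Dasgupta (2019), gives the next result.

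**Corollary 1 (Posterior sampling).** *Suppose that a randomized polynomial-time algorithm returns, for every sample, a parameter whose log-likelihood has a law within Kolmogorov distance $1/2$ of its posterior law under this prior. Then NP = RP.*

This concerns the joint posterior, which Arbel et al. use for mode estimation. It does not cover expectile estimation with $(\Sigma,\nu,\rho)$ held fixed.

## 4. Approximation algorithms

**Theorem 3 (Approximation scheme).** *For fixed rational $\gamma\in(0,1)$ and fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns $\theta$ with $\rho\le1-\gamma$ and $G(\theta)\ge G_\gamma-\varepsilon$.*

The algorithm lists polynomially many pairs $(r,k)$ and solves the concave problem of Proposition 1 for each. In high dimension, no such list is dense in the sphere. Instead, we move a good direction into the list by an orthogonal map that barely displaces the observations, relative to their norms. Such a map affects the likelihood essentially through one quadratic function, which a semidefinite program controls.

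Taking $\gamma$ to be a small multiple of $\varepsilon^4$ in Proposition 4 yields the counterpart of Theorem 1.

**Corollary 2 (One bit suffices).** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns $\theta$ with $G(\theta)\ge G_0-\log2-\varepsilon$.*

## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th edition. Wiley.

Arbel, J., Girard, S., Nguyen, H. D., and Usseglio-Carleve, A. (2023). Multivariate expectile-based distribution: properties, Bayesian inference, and applications. *Journal of Statistical Planning and Inference*, 225:146–170.

Axelrod, B., Diakonikolas, I., Sidiropoulos, A., Stewart, A., and Valiant, G. (2019). A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. In *NeurIPS*.

Azzalini, A. and Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. *Journal of the Royal Statistical Society: Series B*, 61:579–602.

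Azzalini, A. and Salehi, M. (2019). Some computational aspects of maximum likelihood estimation of the skew-$t$ distribution. arXiv:1907.10397.

Brandão, F. G. S. L. and Harrow, A. W. (2015). Estimating operator norms using covering nets. arXiv:1509.05065.

Briët, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13.

Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. In *STOC*.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12.

Herrmann, K., Hofert, M., and Mailhot, M. (2018). Multivariate geometric expectiles. *Scandinavian Actuarial Journal*, 2018:629–659.

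Jones, M. C. (2014). Generating distributions by transformation of scale. *Statistica Sinica*, 24:749–771.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540.

Nemirovski, A., Roos, C., and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473.

Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Power, S. (2026). A uniformly efficient rejection sampler for the multivariate expectile-based distribution. arXiv:2609.27885.

Sturm, J. F. and Zhang, S. (2003). On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28:246–267.

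Tosh, C. and Dasgupta, S. (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *Journal of Machine Learning Research*, 18.

Tosh, C. and Dasgupta, S. (2019). The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. In *COLT*.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550.

## A. Appendix: Proofs

### A·1. Proof of main results

Lemmas A1–A4 are stated and proved in Section A·2.

#### Proof of results from Section 2

*Proof of Proposition 1.* We have $c_d(\rho)=(1-r^2)(1+r^2)^{-d/2}$ and

$$
(1+r^2)(|y|^2+\rho y_1|y|)=\big|y+r|y|e_1\big|^2 .
$$

Let $(z/(1-r^2),y')\in\mathbb R\times\mathbb R^{d-1}$ be the coordinates of $\Sigma^{-1/2}(x-\mu)/\sqrt{1+r^2}$ in an orthonormal basis starting with $\Sigma^{-1/2}\nu$. Then (1) equals $(2\pi)^{-d/2}\exp[-\{|y'|^2+g(z,|y'|)^2\}/2]$ times the Jacobian of $x\mapsto(z,y')$. Every invertible affine map arises in this way.

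The linear part of $y'$ has kernel $\mathbb Rk$. Its polar decomposition on $k^\perp$ gives $|y'|=R$ and the stated Jacobian. Formula (2) follows from $\|R\|^2=|b|^2+\|I-kk^\top+\Delta\|_F^2$. The loss $|y|^2+\rho y_1|y|$ is convex (Herrmann et al., 2018, Theorem 4.3), so $R^2+g^2$ is convex in $(a_0,a,b,\Delta)$. The logarithm of the Jacobian is concave. □

Below we write $L=\|g\|^2+D$ and $R_k=|x-\langle k,x\rangle k|$. Note that $\|R_k-|x|\|\le1$ and $\|R-R_k\|\le\sqrt D$.

*Proof of Proposition 2.* The Gaussian fit has gain zero. By Lemma A1(i), $|a|\le\|z\|\le2\|g\|+\|R\|/2\le3\sqrt L+\sqrt d$, and (2) gives the upper bound.

For the example, take $2(d-1)$ copies of $-e_1$ and the points $e_1\pm\sqrt{2(d-1)}\,e_j$, $j\ge2$. This sample is whitened. Choose $\kappa=1/2$, $k=-e_1$, $b=0$, $\Delta=0$ and $z=-\sqrt{(d-1)/8}\,(1+\langle e_1,x\rangle)$. Then $g=0$ on the sample, so $G=\frac12\log\{(d-1)/8\}+\frac12$. □

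*Proof of Proposition 3.* Let $\tilde z$ be affine with slope $\tilde a$, let $\tilde k$ be a unit vector with $\langle\tilde a,\tilde k\rangle>0$, and let $t\ge1$. The smallest nonnegative solution $r'$ of $r'\sqrt{1-r'^2}=\kappa/t$ satisfies $r'\le\min(r,\sqrt2\kappa/t)$. By Lemma A1(i), the parameter given by $r'$, $\tilde z/t$, $\tilde k$, $b=0$ and $\Delta=0$ has gain at least

$$
\log\frac{\langle\tilde a,\tilde k\rangle}{t}+\frac12-\frac{\|\tilde z+\kappa R_{\tilde k}\|^2}{2(t-\sqrt2\kappa)^2}.\tag{A1}
$$

Suppose that $L>5$, and take $\tilde z=z$, $\tilde k=k$ and $t=\frac52\sqrt L$. Then

$$
\|z+\kappa R_k\|\le2\|g\|+\tfrac12\sqrt D\le\tfrac12\sqrt{17L}\le t-\sqrt2\kappa .
$$

Hence (A1) exceeds $G(\theta)$ by at least $L/2-\log(\frac52\sqrt L)-\frac12>\frac14$, a contradiction.

Now take $\tilde z=z$, $\tilde k=a/|a|$ and $t=2$. By (3) and $L\le5$, we obtain $G_\gamma\ge\log|a|-C$. Since also $0\le G_\gamma\le\log\langle a,k\rangle+3/4$, the second assertion follows. □

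*Proof of Proposition 4.* It suffices to treat $\theta$ with $G(\theta)\ge G_0-1/4$ and $\rho>1-\gamma$. As $1-\rho=(1-r)^2/(1+r^2)$, we have $\kappa\le C\gamma^{1/4}$.

Let $\beta=P_n(|x|x)$, choose a unit vector $\tilde k$ minimizing $\langle\tilde k,\beta\rangle$, and put $\tilde z=a_0+|a|\langle\tilde k,x\rangle$. Then $\|\tilde z\|=\|z\|$ and $P_n(\tilde z|x|)\le P_n(z|x|)$. By (3) and Proposition 3,

$$
\|\tilde z+\kappa R_{\tilde k}\|\le\big\|z+\kappa|x|\big\|+\kappa\le2\|g\|+4\kappa .
$$

For $t=2$, (A1) is therefore at least $G(\theta)-\log2-C\kappa$. The new parameter has $r'\le8^{-1/2}$, so its level is below $2/3\le1-\gamma$. □

#### Proof of results from Section 3

*Proof of Theorem 1.* The second assertion follows from the first, applied with $\varepsilon/3$, by evaluating $G$ at the returned parameter. To prove the first, fix small $\delta,\tau>0$ with $1/\delta$ an integer. The constants $C$ below are absolute.

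*Step 1: the sample.* Let $\zeta$ have independent centred Bernoulli($\delta$) entries. There is $K=K(\delta,\tau)$, independent of the length of $\zeta$, such that every $\langle c,\zeta\rangle$ can be coupled with a centred Gaussian of the same variance at $L^2$ distance at most

$$
\tau^2\operatorname{sd}\langle c,\zeta\rangle+K|c|_\infty .\tag{A2}
$$

For small $|c|_\infty/|c|$, this follows from Lindeberg's theorem, since convergence in law and of second moments implies quadratic Wasserstein convergence. Otherwise it holds by taking $K$ large.

Take the subspace $W$ of Lemma A3, with $\eta$ such that $K^2\eta\le\tau^4\delta(1-\delta)$, and a rational basis $(w^{(l)})$ of $W$. Let $v$ be a uniform block index and set $x'=(\langle w^{(l)}_v,\zeta\rangle)_l$. This is uniform on a list of polynomial length $m$. Its linear forms are the variables $\langle w_v,\zeta\rangle$, $w\in W$, so its covariance is nonsingular.

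We add coordinates to stabilize the radius $R$. Fix a large $p\ge\tau^{-2}$ and a vector $\omega$, uniform on a finite list of rational points of the unit sphere of $\mathbb R^p$, with three properties:

- Its law is invariant under signed permutations.
- $\operatorname{var}\langle\omega,A\omega\rangle\le3\|A\|_F^2/p^2$ for all symmetric $A$.
- Every unit projection of $\sqrt p\,\omega$ is within quadratic Wasserstein distance $\tau^2$ of $\mathcal N(0,1)$.

For large $p$, the uniform law on the sphere has these properties with $2$ and $\tau^2/2$ in place of $3$ and $\tau^2$. A sufficiently fine symmetrized rational approximation therefore works.

Let $x''=e_j\otimes\omega$, with $j$ uniform on $\{1,\dots,m^2\}$ and $v,\zeta,j,\omega$ independent. The sample lists the outcomes of $(x',x'')$. For the analysis, we whiten each component and write $x=x'+x''$, an orthogonal sum. Then $|x'|^2\le m$ and $x''=Te_j\otimes\omega$, where $T=m\sqrt p$.

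*Step 2: positive instances.* By Lemma A3(a), some affine function $B$ of $x$ has the Bernoulli($\delta$) law. Choose

$$
r=1-\frac{\delta}{2n},\qquad z=-\frac{(1+r)(B+\delta)}{\sqrt\delta},\qquad k=\frac a{|a|},\qquad b=0,\quad\Delta=0 .
$$

Then $\kappa R\le\sqrt{\delta/n}\,|x|\le\sqrt\delta$, so $q\le0$. By Lemma A1(i), $z/(1+r)=g(z,0)\le g\le0$, whence $\|g\|^2\le1+3\delta$. Since $|a|=(1+r)\sqrt{1-\delta}$, formula (2) gives $G\ge\log2-3\delta$.

*Step 3: negative instances.* Let $G(\theta)\ge G_0-1/4$, so that $L\le5$. Put $\Gamma=\Delta-kk^\top$ and $u=x'+\Gamma x'+b$. Then $\|\Gamma\|_F^2\le6$, $|u|^2\le Cm$ and $R=|x''+\Gamma x''+u|$. Consequently,

$$
0\le T(R-T)-\langle x'',\Gamma x''\rangle-\langle x'',u\rangle\le\tfrac12|\Gamma x''+u|^2 .
$$

Independence gives $\|\langle x'',u\rangle\|^2\le Cm$. Applying the variance bound for $\omega$ to the diagonal blocks of $\Gamma$ and $\Gamma^2$ gives

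$$
P_n\operatorname{var}(\langle x'',\Gamma x''\rangle\mid j)\le3m^2\|\Gamma\|_F^2,\qquad P_n|\Gamma x''|^4\le4m^2\|\Gamma\|_F^4 .
$$

Thus the conditional mean $\bar R$ of $R$ given $j$ satisfies $\|R-\bar R\|\le Cm/T\le C\tau$.

Given $(v,j)$, the variable $z-a_0$ is a sum of two independent centred terms. We couple each with a Gaussian, using (A2) for the first and the choice of $\omega$ for the second. This produces $Z$ which, given $(v,j)$, is Gaussian with the same mean and variance as $z$. By Lemma A3(b), $\{E(z-Z)^2\}^{1/2}\le3\tau^2|a|$. The conditional variances average to $|a|^2$.

Apply Lemma A2 conditionally on $(v,j)$, and then Minkowski's inequality:

$$
\frac{|a|}{1+\tau}\le\|g(z,\bar R)\|+3\tau|a|\le\|g\|+C\tau+3\tau|a| .
$$

As $\|g\|^2\le5$, we get $|a|\le\|g\|+C\tau$. Therefore

$$
G\le|a|-\tfrac12-\tfrac12\|g\|^2\le C\tau-\tfrac12(\|g\|-1)^2\le C\tau .
$$

It remains to choose $3\delta\le\varepsilon$ and $C\tau\le\varepsilon$. □

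*Proof of Theorem 2.* Constants now depend on $\gamma$, and $\bar r$ is the value of $r$ at $\rho=1-\gamma$. Consider a graph with $N$ vertices, nonempty edge set $\mathcal E$ and clique number $\omega$. Let $d=N^9$, and assign distinct coordinates of $\mathbb R^d$ to the vertices and edges.

Construct an $11$-wise independent list of polynomial length in $\{\pm1\}^d$ (Alon and Spencer, 2016). For each edge $uv$, put in the sample the half of this list on which $x_ux_vx_{uv}=1$. On polynomials of degree at most $8$, $P_n$ then agrees with the law having density $1+|\mathcal E|^{-1}\sum_{uv\in\mathcal E}x_ux_vx_{uv}\le2$ relative to the uniform law $U$ on the cube. In particular, the sample is whitened and $|x|^2=d$. Bonami's lemma (O'Donnell, 2014) states that $Uf^4\le81(Uf^2)^2$ for quadratic $f$. Hence

$$
P_nf^4\le162\,(Uf^2)^2\qquad(\deg f\le2).\tag{A3}
$$

Also $P_n\langle k,x\rangle^3=6|\mathcal E|^{-1}\sum_{uv\in\mathcal E}k_uk_vk_{uv}$. By Motzkin and Straus (1965), the maximum of $\sum_{uv\in\mathcal E}p_up_v$ over probability vectors is $(1-1/\omega)/2$. Optimizing first over the edge coordinates of $k$ therefore gives

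$$
S:=\max_{|k|=1}P_n\langle k,x\rangle^3=|\mathcal E|^{-1}\sqrt{\tfrac83(1-1/\omega)} .
$$

We claim that, for large $N$,

$$
G_\gamma=\frac{\bar r^{\,3}}{2\sqrt{1-\bar r^2}}\,\frac{S}{\sqrt d}+O(1/d).\tag{A4}
$$

Different clique numbers give values of $S$ at least $N^{-4}/C$ apart. Knowing $G_\gamma$ to within $O(1/d)$ thus determines $\omega$, and the theorem follows from (A4).

To prove (A4), consider any parameter with $r\le\bar r$ and $L\le C$. Put $R_0=\|R\|=\sqrt d+O(1)$, $\pi=R^2-R_0^2$ and $w=z+\kappa R_0$. The polynomial $\pi$ is the centred version of

$$
\langle x,(2\Delta+\Delta^2-kk^\top)x\rangle+2\langle(I+\Delta)b,x\rangle .
$$

By (3) and (A3), $P_n\pi^4\le C$. Moreover, $|R-R_0|\le|\pi|/R_0$ and $R-R_0=\{\pi-(R-R_0)^2\}/(2R_0)$. Since $q=w+\kappa(R-R_0)$, we obtain $P_nw^4\le C$ and

$$
\|q\|^2=\|w\|^2+\kappa P_n(w\pi)/\sqrt d+O(1/d).
$$

Next consider $H=g^2-q^2$. By Lemma A1(iii) with $A=R_0$, replacing $R$ by $R_0$ at fixed $q$ changes $P_nH$ by $O(1/d)$. The expansion in that lemma then yields

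$$
G=\Big[\log\langle a,k\rangle+\tfrac12(1-\|w\|^2-D)\Big]-\frac1{2\sqrt d}\Big\{\kappa P_n(w\pi)+\frac{rP_nw^3}{\sqrt{1-r^2}}\Big\}+O(1/d).
$$

Let $s^2=\|w-\langle k,x\rangle\|^2+D$. Since $\log t\le t-1$, the square bracket is at most $-s^2/2$, and it vanishes when $s=0$. In that case $\pi=1-w^2$, and the braces equal $r^3(1-r^2)^{-1/2}P_n\langle k,x\rangle^3$. By (A3), in general they differ from this value by at most $Cs$.

As $Cs/\sqrt d-s^2/2=O(1/d)$, Proposition 3 gives the upper bound in (A4). Taking $s=0$, $r=\bar r$ and $P_n\langle k,x\rangle^3=-S$ gives the lower bound. □

*Proof of Corollary 1.* Use the samples of Theorem 1 with $\varepsilon=0.1$. By a rational affine map, make their mean zero and their covariance lie between $I/2$ and $2I$. In a positive instance, the parameter of Step 2 has

$$
G>0.59,\qquad|\mu|\le C,\qquad I/C\preceq\Sigma^{-1}\preceq Cn^2I,\qquad1-\rho\ge1/(Cn^2).
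$$

On a neighbourhood of inverse-polynomial radius, $G$ has a polynomial Lipschitz constant in $(\mu,\Sigma^{-1},\rho,\Sigma^{-1/2}\nu)$, and the negative log prior density is polynomially bounded. As $d<n$, the set $\{G\ge1/2\}$ has prior mass at least $\exp(-n^C)$.

Replicate the sample to a polynomial size $n'\ge4n^C+20$. The posterior mass of $\{G\le1/4\}$ is then at most $\exp(n^C-n'/4)<0.01$. The algorithm thus returns $G>1/4$ with probability at least $0.49$. In a negative instance it always returns $G\le0.1$. This solves an NP-hard problem with one-sided error. □

#### Proof of results from Section 4

*Proof of Theorem 3.* It suffices to reach $G_\gamma-C\sqrt\varepsilon$ for small $\varepsilon$, where constants depend only on $\gamma$.

*Step 1: decomposition of a near-maximizer.* Take an admissible $\theta$ with $G(\theta)\ge G_\gamma-\varepsilon$. Proposition 3 gives $\|z\|+\|R\|\le C\sqrt d$, and $|\partial g/\partial r|\le C(|z|+R)$. At a cost of $C\varepsilon$, we may thus assume that $r$ and $a_0$ lie on grids of polynomial size, of mesh $\varepsilon/d$. Proposition 3 still applies. Put

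$$
\beta=P_n(|x|x),\qquad u_0=\frac{\beta}{1+|\beta|},\qquad\alpha=a+\kappa\beta,\qquad h=a_0+\kappa(|x|-\langle\beta,x\rangle).
$$

The decomposition $z+\kappa|x|=h+\langle\alpha,x\rangle$ is orthogonal, so $\|h\|+|\alpha|\le C$ by (3).

Order the eigenvalues of $\Delta$ by decreasing modulus, and append zeros. Since $\sum\lambda_j^2\le5$, some $J\le\lceil\exp(5\varepsilon^{-16})\rceil$ has $|\lambda_J|\le\eta:=\varepsilon^8/\sqrt J$. Split the spectrum as $\Delta=\Delta_1+M$, with $\operatorname{rank}\Delta_1<J$ and $\|M\|_{\rm op}\le\eta$. Define

$$
F(\alpha,M)=h+\langle\alpha,x\rangle+\kappa\frac{\langle x,Mx\rangle}{|x|},\qquad Q(\alpha,M)=\|F(\alpha,M)\|^2+2\|M\|_F^2 .
$$

The convex quadratic function $Q$ is determined by the sample and $(r,a_0)$. Since $\|\langle x,Mx\rangle/|x|\|\le\|M\|_F$, it is bounded and Lipschitz on bounded sets, uniformly in the sample.

Call a function $f$ *flat* if $|f|\le C\varepsilon(|x|/\sqrt J+\varphi)$ on the sample, for some $\varphi\ge0$ with $\|\varphi\|\le1$.

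*Step 2: moving the direction.* Let $O$ be orthogonal, with $|Ox-x|$ flat and $|Ou_0-u_0|\le C\varepsilon$. Let $M'$ be symmetric, with $\|M'\|_F\le C$ and $\|M'\|_{\rm op}\le C\varepsilon/\sqrt J$. We claim that some $\theta'$, with the same $r$ and with direction $Ok$, satisfies

$$
G(\theta')\ge G(\theta)+\tfrac12\{Q(\alpha,M)-Q(O\alpha,M')\}-C\sqrt\varepsilon .\tag{A5}
$$

Compress $M'$ to the orthogonal complement of $O(\mathbb Rk+\operatorname{range}\Delta_1)$. This changes it by at most $2\sqrt J\|M'\|_{\rm op}\le C\varepsilon$ in Frobenius norm. Keep $a_0$ and set

$$
k'=Ok,\qquad a'=O\alpha-\kappa\beta,\qquad b'=Ob,\qquad\Delta'=O\Delta_1O^\top+M' .
$$

Since $\kappa|\beta|\le|a|+C$, Proposition 3 gives

$$
\langle a',k'\rangle=\langle a,k\rangle+\kappa\langle\beta-O^\top\beta,k\rangle\ge(1-C\varepsilon)\langle a,k\rangle .
$$

Expanding the logarithms in (2) gives $|D'-D-2\|M'\|_F^2+2\|M\|_F^2|\le C\varepsilon$. Write $F=F(\alpha,M)$ and $F'=F(O\alpha,M')$. It remains to prove

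$$
\big|\,\|g'\|^2-\|g\|^2-\|F'\|^2+\|F\|^2\big|\le C\sqrt\varepsilon .\tag{A6}
$$

Let $y_t=(I-kk^\top+\Delta_1+tM)x+b$, $R_1=|y_0|$ and $R_1'(x)=R_1(O^\top x)$. We have $R-R_1=\int_0^1\langle Mx,y_t/|y_t|\rangle\,dt$ and $|x|\,\big|y_t/|y_t|-x/|x|\big|\le2|y_t-x|$. Hence

$$
\big\|R-R_1-\langle x,Mx\rangle/|x|\big\|\le C\varepsilon,\tag{A7}
$$

and the same bound holds with primes. Next,

$$
R_1^2-|x|^2=\langle x,Sx\rangle+2\langle(I+\Delta_1)b,x\rangle+|b|^2,\qquad S=2\Delta_1+\Delta_1^2-kk^\top,
$$

where $\|S\|_F\le C$ and $\operatorname{rank}S\le J$. This identity has two consequences. First, $P_n\big(|x|\,\big|R_1-|x|\big|\big)\le P_n\big|R_1^2-|x|^2\big|\le C\sqrt J$, so

$$
P_n\big|f\,(R_1-|x|)\big|\le C\varepsilon\quad\text{for flat }f.\tag{A8}
$$

Second, $|R_1'^2-R_1^2|\le|Ox-x|\,m$, where $m=|Sx|+|SO^\top x|+C$ has $\|m\|\le C$. Multiplying by $|R_1'-R_1|/(R_1'+R_1)\le1$ and using $|x|\le R_1+\big|R_1-|x|\big|$ gives

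$$
(R_1'-R_1)^2\le C\varepsilon\,m\,\big(|R_1'-R_1|+\big|R_1-|x|\big|+\varphi\big).
$$

The last factor has bounded norm, so $\|R_1'-R_1\|\le C\sqrt\varepsilon$.

Together with (A7), this shows that $q$ and $q'$ are within $C\sqrt\varepsilon$ in norm of $F+\kappa(R_1-|x|)$ and $F'+\kappa(R_1-|x|)$, respectively. Since $F'-F$ is flat, (A8) proves (A6) with $q$ in place of $g$.

Finally, $|z'-z|+|R'-R|$ is flat. Integrate $\nabla H$ along the segment from $(z,R)$ to $(z',R')$, using Lemma A1(iii) with $A=|x|+\varphi$. The norms of $q$ and $R-A$ stay bounded on this segment, so $P_nH$ changes by at most $C\varepsilon$. This proves (A6), and hence (A5).

*Step 3: a semidefinite program.* Let $\mathcal U$ consist of $u_0$ and the vectors $x_i/|x_i|$. By enumeration, we may assume that the following are known:

- the numbers $r$, $a_0$ and $J$;
- a multiple $c$ of $\varepsilon$ with $c\le|\alpha|\le c+\varepsilon$;
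- a vector $s$ with $|\langle\alpha-s,u\rangle|\le\eta$ for all $u\in\mathcal U$, from Lemma A4(i).

Minimize $EQ(\alpha^\circ,M^\circ)$ over random vectors $\alpha^\circ$ and random symmetric matrices $M^\circ$, subject to

$$
E\langle\alpha^\circ-s,u\rangle^2\le\eta^2\ \ (u\in\mathcal U),\qquad E\{(M^\circ)^2\}\preceq\eta^2I,\qquad c^2\le E|\alpha^\circ|^2\le(c+\varepsilon)^2 .
$$

Only the first two moments are involved, so this is a bounded semidefinite program. The point mass at $(\alpha,M)$ is feasible.

Let $\bar\xi=(\bar\alpha,\bar M)$ be the optimal mean, and write the optimal covariance as $\sum_jY_j\otimes Y_j$ with $Y_j=(v_j,N_j)$. By a singular value decomposition, we may take the $v_j$ pairwise orthogonal. The constraints and the bound on $Q$ imply, for $u\in\mathcal U$,

$$
\langle\bar\alpha-s,u\rangle^2+\sum_j\langle v_j,u\rangle^2\le\eta^2,\qquad\bar M^2+\sum_jN_j^2\preceq\eta^2I,\qquad\sum_j(|v_j|^2+\|N_j\|_F^2)\le C .
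$$

Put $Y=(v,N)=\sum_j\sigma_jY_j$, where the signs range over a $4$-wise independent list of polynomial length. For every choice of signs, $|\bar\alpha|^2+|v|^2=E|\alpha^\circ|^2$. Define

$$
Z=P_n\big(\langle v,x\rangle^4/|x|^2\big)+\langle v,u_0\rangle^2+\operatorname{tr}N^4 .
$$

The averages over signs of $\langle v,x\rangle^4$ and $\operatorname{tr}N^4$ are at most $3(\sum_j\langle v_j,x\rangle^2)^2$ and $3\operatorname{tr}\{(\sum_jN_j^2)^2\}$. The second bound uses $\operatorname{tr}(N_iN_jN_iN_j)\le\operatorname{tr}(N_i^2N_j^2)$. Thus $Z$ has average at most $C\eta^2$. If $Q_2\ge0$ is the homogeneous quadratic part of $Q$, some choice of signs therefore satisfies

$$
Q(\bar\xi)+Q_2(Y)+\varepsilon Z/\eta^2\le Q(\alpha,M)+C\varepsilon .
$$

In particular, $Z\le C\eta^2/\varepsilon$.

If $|v|\le\varepsilon$, set $t=0$. Otherwise, the equation $|\bar\alpha+tv|^2=|\bar\alpha|^2+|v|^2$ has two roots, with product $-1$ and moduli at most $C/\varepsilon$. They support a law with mean $0$ and variance $1$. So one root $t$ satisfies $Q(\bar\xi+tY)\le Q(\bar\xi)+Q_2(Y)$.

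Let $\alpha'=\bar\alpha+tv$ and $\lambda=\varepsilon^2/\sqrt J$, and note that $t^4Z/\lambda^2\le C\varepsilon^7$. Delete from $tN$ the eigenvalues of modulus above $\lambda$; their squares sum to at most $C\varepsilon^7$. Adding $\bar M$ gives a matrix $M'$ as required in Step 2, with

$$
Q(\alpha',M')\le Q(\alpha,M)+C\varepsilon,\qquad\big||\alpha'|-|\alpha|\big|\le2\varepsilon .\tag{A9}
$$

Moreover,

$$
|\langle\alpha'-\alpha,x\rangle|\le(2\eta+\lambda)|x|+\frac{t^2\langle v,x\rangle^2}{\lambda|x|},
$$

so $\langle\alpha'-\alpha,x\rangle/\varepsilon$ is flat. Also $|\langle\alpha'-\alpha,u_0\rangle|\le2\eta+|t|\sqrt Z\le C\varepsilon^2$.

*Step 4: the list of directions.* Step 3 produces polynomially many candidates $\alpha'$. For each, the algorithm forms the list of Lemma A4(ii) for $\mathcal U\cup\{\alpha'/(1+|\alpha'|)\}$, with accuracy $\eta$. Consider the candidate satisfying (A9) and the two bounds that follow it.

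If $|\alpha-\alpha'|\le\sqrt\varepsilon$, let $O_1=I$. Otherwise, let $O_1$ be the reflection with normal $\alpha-\alpha'$, for which

$$
|O_1\alpha-\alpha'|=\frac{\big||\alpha|^2-|\alpha'|^2\big|}{|\alpha-\alpha'|}\le C\sqrt\varepsilon,\qquad|O_1y-y|\le\frac{2|\langle\alpha'-\alpha,y\rangle|}{\sqrt\varepsilon}\quad(y\in\mathbb R^d).
$$

Lemma A4(ii) supplies $O_2$ such that $O_2O_1k$ is in the list. Put $O=O_2O_1$. Since $|Oy-y|\le|O_1y-y|+|O_2y-y|$, this map satisfies the assumptions of Step 2. Also $|O\alpha-\alpha'|\le C\sqrt\varepsilon$. By (A5) and (A9), $G(\theta')\ge G_\gamma-C\sqrt\varepsilon$.

For every listed pair $(r,k')$, the algorithm maximizes the concave gain over the convex set

$$
|a_0|+|a|\le C\sqrt d,\qquad\langle a,k'\rangle\ge1/C,\qquad D\le C,
$$

and it returns the best result. For the pair just identified, this set contains $\theta'$. □

### A·2. Auxiliary results

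**Lemma A1.** *The following hold for $R\ge0$.*

*(i) The function $g$ is nondecreasing in both arguments and $1$-Lipschitz in $R$. It has the sign of $q$, and $|q|/2\le|g|\le|q|/(1-r)$.*

*(ii) We have $q=g-\chi(g)$, where $\chi(w)=r\sqrt{w^2+(1-r^2)R^2}-\kappa R$ is even, $r$-Lipschitz and zero at $0$.*

*(iii) Let $r\le\bar r<1$ and $H=g^2-q^2$. With constants depending only on $\bar r$,*

$$
A|\nabla H|\le C|q|\,(|q|+|R-A|)\quad(A\ge0),\qquad H=\frac{r}{\sqrt{1-r^2}}\,\frac{q^3}{R}+O\Big(\frac{q^4}{R^2}\Big)\quad(R>0).
$$

*Proof.* Differentiation gives $1/(1+r)\le\partial_zg\le1/(1-r)$ and $0\le\partial_Rg\le r$, while $g(-\kappa R,R)=0$. This proves (i). Solving the definition of $g$ for $z$ gives (ii).

On the half-circle $\varrho:=\sqrt{z^2+R^2}=1$, the function $g-q$ has bounded second derivatives. It vanishes, together with its gradient, where $q=0$. Hence $g-q=O(q^2)$ and $\nabla(g-q)=O(|q|)$ on the half-circle. Since $H=(g-q)(g+q)$, homogeneity gives $|\nabla H|\le Cq^2/\varrho$ everywhere. The first bound follows from $A\le\varrho+|R-A|$ and $|q|\le2\varrho$.

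For $|q|\le R$, the expansion follows from (ii) by Taylor's formula. For $|q|>R$, it follows from $|H|\le Cq^2$. □

**Lemma A2.** *Fix $r\in[0,1)$, $R\ge0$ and $\tau>0$. If $Z$ is Gaussian with variance $s^2$, and $z$ is square-integrable on the same probability space, then*

$$
\frac{s}{1+\tau}\le\{Eg(z,R)^2\}^{1/2}+\frac1\tau\{E(z-Z)^2\}^{1/2}.
$$

*Proof.* Assume $s>0$, and let $\psi$ be the inverse of $w\mapsto(1+\tau)w-\chi(w)$. By Lemma A1(ii), $\psi$ is $1/\tau$-Lipschitz and $|\psi(q)|\le|g|$. Put $t=s/(1+\tau)$, and let $\phi$ be the standard Gaussian density. As in the transformation-of-scale construction (Jones, 2014), oddness of $\chi'$ gives

$$
\int\phi\{\psi(q)/t\}\,dq=\int\phi(w/t)\{1+\tau-\chi'(w)\}\,dw=s .
$$

Thus $s^{-1}\phi\{\psi(\cdot)/t\}$ is a density. The Kullback–Leibler divergence of the law of $Z+\kappa R$ from this density equals $E\psi(Z+\kappa R)^2/(2t^2)-1/2$. It is nonnegative, so $E\psi(Z+\kappa R)^2\ge t^2$. The triangle inequality completes the proof. □

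**Lemma A3.** *For every fixed $\eta>0$ there is $\ell$ such that, given a rational subspace $W\subset(\mathbb R^\ell)^N$, it is NP-hard to distinguish the following cases:*

*(a) some $w\in W$ has a canonical basis vector in each of its $N$ blocks $w_v$;*

*(b) every $w\in W$ satisfies $\sum_v|w_v|_\infty^2\le\eta|w|^2$.*

*Proof.* Consider formulae in conjunctive normal form with three distinct variables per clause and five clauses per variable. For some $c>0$, it is NP-hard to distinguish satisfiable formulae from those in which every assignment violates at least a fraction $c$ of the clauses (Feige, 1998).

Give each of the $N_0$ clauses a block of seven entries, labelled by its satisfying assignments. Impose two kinds of equations.

- For two clauses sharing a variable, the sums of the entries whose labels make that variable true must agree.
- For each edge of a bounded-degree expander on the clauses, the sums of all entries of the two blocks must agree.

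Write this system as $\partial b=0$. Each block occurs in boundedly many equations, so $\|\partial\|_{\rm op}\le C$. Let $W=(\ker\partial)^{\otimes t}$, where $t=J2^{8J}$ and $J$ is a large constant. Its blocks are indexed by $t$-tuples of clauses, and their entries by $t$-tuples of labels. The tensor power of a satisfying assignment gives (a).

Now take a negative instance. We first show that, before tensorization,

$$
|b|\le C|\partial b|\quad\text{if each block of }b\text{ has at most one nonzero entry.}\tag{A10}
$$

Write $b_v=\beta_vb_v^0$, with $b_v^0$ a basis vector, and let $\bar\beta$ be the mean of the $\beta_v$. The spectral gap of the expander gives $|b-\bar\beta b^0|\le C|\partial b|$. Assign to each variable its value in the label of the first clause containing it. Every violated clause then disagrees with another clause, so $|\partial b^0|^2\ge cN_0/2$. Hence $|\bar\beta|\sqrt{N_0}\le C|\partial(\bar\beta b^0)|\le C|\partial b|$, which proves (A10).

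Let $w\in W$, and let $\partial_s$ apply $\partial$ to the $s$th tensor factor, so that $\partial_sw=0$. Choose $s\in\{1,\dots,t\}$ and $\tau\in\{2^{-J-1},\dots,2^{-2J}\}$ uniformly and independently. Define

$$
b_{v,i}=\operatorname{sign}(w_{v,i})\,(|w_{v,i}|-\tau|w_v|)_+ ,
$$

and let $n_v\le\tau^{-2}$ be the number of nonzero entries of $b_v$. Summing a geometric series for each entry gives $\sum_\tau\tau^2n_v\le4/3$. Therefore $E(\tau^2n_v)\le4/(3J)$.

Erase every block of $b$ having two nonzero entries whose labels differ only in position $s$, and call the result $b'$. For given $\tau$, a block is erased for at most $\tau^{-4}\le t/J$ values of $s$. Thus $E|b-b'|^2\le|w|^2/J$. Applying (A10) to each fibre of $b'$ in position $s$ gives

$$
|b|\le C|\partial_sb|+C|b-b'| .
$$

Each row of $\partial_s$ compares two blocks $u,v$ through at most fourteen entries. Since $\partial_sb=\partial_s(b-w)$, its value at $b$ has modulus at most $7\tau(|w_u|+|w_v|)$. For a given equation and pair of blocks, the rows involve disjoint entries, so at most $n_u+n_v$ of these values are nonzero. Summing over such pairs, with multiplicity,

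$$
|\partial_sb|^2\le49\sum_{(u,v)}\tau^2(n_u+n_v)(|w_u|+|w_v|)^2 .
$$

For each $s$, a block occurs in boundedly many terms. Hence $E|\partial_sb|^2\le C|w|^2/J$, and so $E|b|^2\le C|w|^2/J$. As $|w_v|_\infty\le|b_v|+2^{-J}|w_v|$, we conclude that $\sum_v|w_v|_\infty^2\le C|w|^2/J$, with $C$ absolute. This is (b) for large $J$. □

**Lemma A4.** *Let $\mathcal U\subset\mathbb R^d$ consist of at most $n+2$ vectors of norm at most one, and fix $\eta\in(0,1)$ and $K\ge1$. In polynomial time, one can construct:*

*(i) a list such that, whenever $|v|\le K$, some member $s$ satisfies $|\langle v-s,u\rangle|\le\eta$ for all $u\in\mathcal U$;*

*(ii) a list of unit vectors such that, for every unit vector $k$, some orthogonal $O$ has $Ok$ in the list and $|Ou-u|\le\eta$ for all $u\in\mathcal U$.*

*Proof.* (i) List all sums of at most $K^2/\eta^2$ vectors $\pm\eta u$. Starting from $s=0$, whenever $|\langle v-s,u\rangle|>\eta$, adding the appropriate one of $\pm\eta u$ lowers $|v-s|^2$ by more than $\eta^2$. The process therefore stops at a member of the list.

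(ii) Let $\delta=\eta^2/8$. We construct a list that contains, for every $k$, a unit vector $k'$ with $|\langle k-k',u\rangle|\le4\delta$ on $\mathcal U$. If $d\le4\delta^{-2}\log(2n+4)$, a Euclidean $\delta$-net of the sphere obtained from a cubic lattice has polynomial size, and it suffices.

Otherwise, Hoeffding's inequality and the method of conditional expectations (Alon and Spencer, 2016) produce $w\in\{\pm d^{-1/2}\}^d$ with $|\langle w,u\rangle|\le\delta$ on $\mathcal U$. For each $s$ from (i), at accuracy $\delta$, compute the point $p$ of least norm with $|\langle p-s,u\rangle|\le\delta$ on $\mathcal U$. If $|p|\le1$, list a unit vector $k'=p+tw$ with $t\in[0,2]$. For the $s$ associated with $k$, the vector $k$ is feasible. So $|p|\le1$, and $k'$ has the required property.

If $|k-k'|\le\eta$, let $O$ be the plane rotation from $k$ to $k'$, for which $\|O-I\|_{\rm op}\le\eta$. Otherwise, let $O$ be the reflection exchanging them. Then $|Ou-u|=2|\langle k-k',u\rangle|/|k-k'|\le8\delta/\eta=\eta$. □
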